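# Median of means with a short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median-of-means estimator reaches confidence $1-\delta$ under heavy tails by storing about $\log(1/\delta)$ block means and comparing them. We ask how many of them must be in memory at the same time. Among all rules that select a block mean by comparisons, the answer is of order $\log\log(1/\delta)/\log\log\log(1/\delta)$. With any constant number, the term $\log(1/\delta)$ in the confidence bound must be multiplied by $(\log\log(1/\delta))^2$, and one stored value attains this. Both results come from tight bounds on finding an approximate median of $k$ i.i.d. items in one pass. With constant memory the best failure probability is $\exp(-\Theta(k/\log^2k))$. Failure probability $e^{-\Omega(k)}$ takes $\Theta(\log k/\log\log k)$ stored items, fewer than a deterministic rule needs for an arbitrary order of arrival.

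## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and $\mathbb E|X_1-\mu|^{1+\varepsilon}\le v$, where $\varepsilon\in(0,1]$. Write $L=\log(1/\delta)$. The median-of-means estimator cuts the sample into $k\asymp L$ blocks and returns a median of the block means. Bubeck, Cesa-Bianchi and Lugosi (2013) showed that, with probability at least $1-\delta$,

$$|\hat\mu-\mu|\le C\,v^{\frac1{1+\varepsilon}}\Big(\frac Ln\Big)^{\frac\varepsilon{1+\varepsilon}},\tag{1}$$

and derived logarithmic regret for bandits with heavy-tailed rewards. They pointed out that the estimator occupies space of order $L$, and asked whether some estimator does as well in constant space.

Median of means needs neither $v$ nor $\varepsilon$, because its last step only compares the block means. In this paper we keep that feature and ask *how many block means the last step has to remember*.

This is a selection problem in the streaming model of Munro and Paterson (1980). For $k$ items in arbitrary order, Greenwald and Khanna (2001) find an approximate median with $O(\log k)$ stored items, which gives (1) with $O(\log L)$ stored block means. Cormode and Veselý (2020) proved that this is optimal for deterministic rules at small constant accuracy, and Karnin, Lang and Liberty (2016) treated randomized rules. These lower bounds use adversarial orders. For random order, Guha and McGregor (2009) need only constant memory, but their bound on the probability of a rank error $k/4$ has an exponent of roughly $\sqrt k$. What (1) requires is an exponent linear in $k$. We know of no lower bound on the memory this takes for i.i.d. items, and of no upper bound below $\log k$.

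We show that $O(\log k/\log\log k)$ stored items suffice. In the other direction, every rule that stores $m$ items fails with probability at least

$$\exp\bigg(-Ck\Big(\frac{m\log 2m}{\log k}\Big)^2\bigg).$$

This bound is tight at both ends. It gives the threshold $\log k/\log\log k$, and for constant $m$ it is matched by a rule that stores one item.

The exponent $k/\log^2k$ is known from the search for a good arm among infinitely many. Grossman and Moshkovitz (2020) attained it there, and Gong and Sellke (2023) proved it optimal. Our one-item rule adapts their algorithms. Our lower bound borrows from Gong and Sellke a slow drift in the Fisher metric, and from Cormode and Veselý a recursion on nested intervals. The new difficulty is that stored items, unlike arms, inform each other. A newcomer inherits all the evidence gathered about its two neighbors, even after they are discarded.

We first reduce mean estimation and regret to selection. We then describe the two rules and prove the lower bound.

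## 2 Selection-of-means estimators

A *selection rule with memory $m$* reads $k$ items one at a time. It learns the order of each new item relative to the items it holds, and then keeps at most $m$ of these items. At the end it outputs an item that it holds. It may randomize, and it may remember the outcomes of all past comparisons. The rules we construct need only $O(m)$ counters for this purpose.

We take the items to be independent and uniform on $(0,1)$. The rule *fails* if its output is outside $[1/4,3/4]$.

A *selection-of-means estimator* forms $k\le n$ blocks of size $\lfloor n/k\rfloor$ and applies a selection rule to the block means. Ties are broken by independent uniform tags. The block means can then be written as $F^{-1}(U_j)$, where $F$ is their distribution function and the rule sees the order of independent uniform variables $U_j$. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

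**Proposition 1.** *Suppose that a rule for $k$ items fails with probability at most $\delta$. Then, with probability at least $1-\delta$, the corresponding estimator satisfies*

$$|\hat\mu-\mu|\le(15v)^{\frac1{1+\varepsilon}}\lfloor n/k\rfloor^{-\frac\varepsilon{1+\varepsilon}}.\tag{2}$$

*If $\delta=T^{-2}$ and all arms of a bandit satisfy the moment bound, then a UCB policy that runs one copy of the rule per arm has regret at horizon $T$*

$$R_T\le\sum_{i:\Delta_i>0}\Big(4k\,(60v/\Delta_i)^{1/\varepsilon}+(2k+2)\Delta_i\Big),$$

*where $\Delta_i$ is the gap between the largest mean and the mean of arm $i$.*

**Proof.** By Lemma 3 of Bubeck et al. (2013), the mean of $N$ observations exceeds $\mu+\eta$ with probability at most $3v/(N^\varepsilon\eta^{1+\varepsilon})$, and likewise for the lower tail. This equals $1/5$ when $\eta$ is the right side of (2), which proves the first claim.

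For the second, each arm applies the estimator to successive batches of $k,2k,4k,\dots$ rewards. Its index is the latest estimate plus the right side of (2), or $+\infty$ before the first batch is complete. Except with probability $2/T$, all estimates for arm $i$ and for an optimal arm satisfy (2). Arm $i$ is then never pulled after it completes a batch whose block size exceeds $b=(60v/\Delta_i^{1+\varepsilon})^{1/\varepsilon}$. This takes at most $2k(1+2b)$ pulls. $\square$

### 2.1 A single candidate

The simplest rule holds one candidate and tests it with a slowly increasing tolerance. Let $d=1/(10\log_2k)$ and $N_j=2^j\lceil100/d^2\rceil$. In stage $j=0,1,\dots$, the candidate is compared with $N_j$ new items. It is rejected if the fraction of them below it differs from $1/2$ by more than $1/10+jd$. The next item then becomes the candidate and starts at stage 0.

**Theorem 1.** *For large $k$, this rule fails with probability at most $\exp(-ck/\log^2k)$. Consequently, for small $\delta$ and $n\ge CL\log^2L$, memory one gives (1) with $L$ replaced by $L\log^2L$.*

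**Proof.** Run the rule on an infinite stream, and let $\tau$ be the number of items used by a candidate. Rejection at stage $j$ gives $\tau\le2N_j$.

The count in stage 0 is uniform on $\{0,\dots,N_0\}$, so rejection there has probability at most $0.9$. Rejection at a stage $j\ge1$ requires one of the last two fractions to differ from the candidate's value by more than $d/2$. By Hoeffding's inequality this has probability at most $4e^{-N_jd^2/4}$. With $\lambda=d^2/10^4$ we get

$$\mathbb E\,e^{\lambda\tau}\mathbf 1_{\tau<\infty}\le0.9\,e^{0.03}+4\sum_{j\ge1}e^{-20\cdot2^j}<1 .$$

The product of these variables over successive candidates is a supermartingale. Hence the probability of any rejection after time $k/2$ is at most $e^{-\lambda k/2}$.

If there is no such rejection, the output has passed a stage of length at least $k/10$ and tolerance at most $1/5$. A candidate outside $[1/4,3/4]$ passes such a stage with probability at most $e^{-k/2000}$. A union bound over arrival times and stages gives the first claim. The second follows from Proposition 1 with $k\asymp L\log^2L$. $\square$

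### 2.2 Nested intervals

The next rule can be defeated, but only by streams that contain a long monotone pattern. Such streams are exponentially rare. Put $\theta=e^{-100}$ and

$$s(t)=\frac{12\,t}{\log\big(k/(\theta t)\big)},\qquad1\le t\le k .$$

Note that $s(1)\le1$ and $0<s(t+1)-s(t)\le1/2$.

The state is a list of *frames* $1,\dots,r$, initially empty. Frame $i$ has an open interval $J_i\subset J_{i-1}$, where $J_0=(0,1)$. It also has a set $E_i\subset J_{i-1}$ of past items, with $E_1\supset E_2\supset\cdots$. Only $n_i=|E_i|$ and the endpoints of $J_i$ are stored.

An endpoint $z$ of $J_i$ that lies in $J_{i-1}$ is a *cut* of frame $i$. Its counters $\mathrm{in}(z)$ and $\mathrm{out}(z)$ are lower bounds on the numbers of items of $E_i$ on the same side of $z$ as $J_i$ and on the other side. The item $z$ counts as lying on both sides. Figure 1 gives the update.

> **Nested intervals.** When an item $x$ arrives:
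>
> 1. For each frame $i$ with $x\in J_{i-1}$, add $x$ to $E_i$ and increment the appropriate counter of each of its cuts.
> 2. If $x\in J_r$, append a frame with set $\{x\}$, whose interval is the part of $J_r$ below $x$. Set $\mathrm{in}(x)=\mathrm{out}(x)=1$.
> 3. Otherwise, let $i$ be the first frame with $x\notin J_i$, and let $z$ be the cut that separates $x$ from $J_i$. If $\mathrm{in}(z)<s(n_i)$, *flip at $z$*: delete all later frames, replace $J_i$ by the part of $J_{i-1}$ on the other side of $z$, and exchange the counters of $z$.
> 4. While $n_{i+2}\ge2s(n_i)$ for some $i$, *merge* frames $i$ and $i+1$ into one frame with set $E_i$ and interval $J_{i+1}$. Give its cuts $\mathrm{in}=n_{i+2}$ and $\mathrm{out}=0$.
>
> *Figure 1: The nested intervals procedure.*

**Lemma 1.** *The procedure stores $O(\log k/\log\log k)$ items. With probability at least $1-e^{-k}$, one of the items stored at the end lies in $[\theta,1-\theta]$.*

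**Proof.** Let $y_i=\log(k/(\theta n_i))$, which lies between $100$ and $100+\log k$. When no merge is possible, $y_{i+2}>y_i+\log(y_i/24)$. These increments always exceed $1$, and they exceed $c\log\log k$ once $y_i\ge\sqrt{\log k}$. This bounds the number of frames. The probability bound takes three steps.

**First step.** After each update, every cut $z$ of a frame $i$ satisfies

$$\mathrm{in}(z)\ge s(n_i),\qquad\mathrm{in}(z)+\mathrm{out}(z)\ge2s(n_i).\tag{3}$$

Both inequalities hold in new and in merged frames, and an arrival preserves the second. The first can fail only at the cut examined in line 3. There the flip restores it, by the second.

**Second step.** When frame $i$ flips, declare $E_i$ to be a *group*, and dissolve any earlier groups inside it. The *witnesses* of the group are its items outside the new $J_i$. They all lie on one side of $J_i$. By (3) at the previous time, their number is at least $\max\{1,s(n_i)-1/2\}\ge s(n_i)/2$.

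Say that frame $i$ *owns* $E_i\setminus E_{i+1}$. The following hold at all times.

- Each group is owned by a single frame.
- Witnesses, and items in no group, lie outside the interval of their owner.
- Of any two groups, the later one arrived entirely after the earlier one, and lies in the interval produced by the earlier one's flip.

The first two follow by induction, since a merge only shrinks the interval of an owner. For the third, a flip that does not dissolve a group occurs in a frame after the group's owner. All such frames were created after the group's flip, inside the interval that it produced.

Suppose now that no item stored at the end lies in $H=[\theta,1-\theta]$. If some $J_i$ does not contain $H$, take the first such $i$. A cut of frame $i$ separates $H$ from $J_i$. For the analysis, flip at this cut. By (3), the resulting group also has at least $s(n_i)/2$ witnesses.

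All intervals now contain $H$, so the stream has the following pattern. The ungrouped items lie outside $H$. The other items form consecutive groups, and each group $\Gamma$ has $w_\Gamma\ge s(|\Gamma|)/2$ witnesses, all below $H$ or all above $H$. The lower witness sets increase from group to group, and the upper ones decrease.

**Third step.** Label each time as ungrouped, lower witness, upper witness or other, and mark the times at which groups start. There are at most $8^k$ labelings. Fix one, and let $S$ be its number of lower witnesses. These are below $\theta$ and correctly ordered with probability

$$\frac{\theta^S}{S!}\prod_\Gamma w_\Gamma!\;\le\;e^k\prod_\Gamma\Big(\frac{\theta|\Gamma|}k\Big)^{w_\Gamma}\le\;e^k\prod_\Gamma e^{-6|\Gamma|}.$$

Here the products are over the groups with lower witnesses, and we used $k^S/S!\le e^k$. The same bound holds for the upper witnesses. Each ungrouped item contributes a factor $2\theta\le e^{-6}$. The total probability is therefore at most $8^ke^{2k}e^{-6k}\le e^{-k}$. $\square$

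**Theorem 2.** *Fix $\eta\in(0,1/2)$. For large $k$ there is a rule with memory $O(\log k/\log\log k)$ whose output is within $\eta$ of $1/2$ with probability at least $1-e^{-c_\eta k}$, where $c_\eta>0$. Consequently, for small $\delta$ and $n\ge CL$, the bound (1) is attained with memory $O(\log L/\log\log L)$.*

**Proof.** Choose a constant $R$ with $(1-\theta)^R<2\eta/3$, and let $k'=\lfloor k/(2R)\rfloor$. Start with $I=(0,1)$ and perform up to $R$ rounds.

In a round, read $k'$ items and apply Lemma 1 to the first $\lfloor\eta k'/3\rfloor$ of them that fall in $I$. Then estimate the value of each stored item by the fraction of $k'$ further items that lie below it. If some estimate is within $2\eta/3$ of $1/2$, keep that item as the output. Otherwise shrink $I$ to the gap between the stored items estimated below $1/2$ and those estimated above $1/2$.

Suppose that $I$ contains $(1/2-\eta/3,1/2+\eta/3)$. Except with probability exponentially small in $k$, enough items fall in $I$, the conclusion of Lemma 1 holds relative to $I$, and all estimates are accurate to $\eta/3$. The round then gives either a correct output or a new interval. The new interval still contains $(1/2-\eta/3,1/2+\eta/3)$ and has length at most $(1-\theta)|I|$, which cannot happen $R$ times. The last claim follows from Proposition 1 with $\eta=1/4$ and $k\asymp L$. $\square$

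By Proposition 1, regret of order $\sum_i\big((v/\Delta_i)^{1/\varepsilon}+\Delta_i\big)\log T$ is therefore possible with $O(\log\log T/\log\log\log T)$ numbers per arm. With a constant number per arm, Theorem 1 loses a factor $(\log\log T)^2$.

### 2.3 Lower bounds

We now show that the exponent in Theorem 1 and the memory in Theorem 2 are of optimal order. This remains true even if only extreme outputs count as failures.

**Theorem 3.** *There are $c_0,C>0$ such that the following holds whenever $m\log2m\le c_0\log k$. For every selection rule with memory $m$, the probability that no item held at the end lies in $[k^{-6},1-k^{-6}]$ is at least*

$$\exp\bigg(-Ck\Big(\frac{m\log2m}{\log k}\Big)^2\bigg).$$

For larger $m$, the failure bound stated in the introduction is trivial, since all items miss $[1/4,3/4]$ with probability $2^{-k}$.

In the proof we draw the items one by one and repeatedly move past items, in ways the rule cannot detect, until everything it holds is extreme. This defines an injection into the set of bad streams, and we bound its Jacobian from below.

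**Proof.** By conditioning, we may assume that the rule is deterministic. Let

$$B=\lceil k^{1/m}\rceil,\qquad d=\frac{6\log2m}{\log B}.$$

If $c_0$ is small enough, then $k$ is large, $m\le\log k$, $d\le1/10$, $B\ge\log^{40}k$ and $B^m\le3k$. (For the lower bound on $B$, treat $m\ge\sqrt{\log k}$ and $m<\sqrt{\log k}$ separately.)

**First step: bookkeeping along a fixed stream.** We maintain *levels* $0,\dots,m$ with open intervals $I_0\subset\dots\subset I_m$, whose endpoints are items, $0$ or $1$. A level $\ell\ge1$ may have a *pivot*. This is an item that divides $I_\ell$ into an *inner part* $G_\ell\supset I_{\ell-1}$ and an *outer part*. If there is no pivot, $G_\ell=I_\ell$. Let $a_\ell=1-|G_\ell|/|I_\ell|$.

To *restart* a level in an interval $I$ is to give it the interval $I$ and no pivot. At time 0 all levels are restarted in $(0,1)$. Level $\ell$ *overflows* if the rule holds more than $\ell$ items in $I_\ell$. Level $m$ never overflows. After the rule has processed an item, we make two updates in turn.

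*Switch.* If some level overflows, let $\ell-1$ be the highest one. Then all held items in $I_\ell=(\alpha,\beta)$ lie in $I_{\ell-1}=(\alpha',\beta')$.

- If $\beta$ is an endpoint of $G_\ell$, let the new pivot $z$ be the smallest of these items, and set $I_\ell=(\alpha,\beta')$ and $G_\ell=(\alpha,z)$.
- Otherwise let $z$ be the largest of them, and set $I_\ell=(\alpha',\beta)$ and $G_\ell=(z,\beta)$.

Restart all lower levels in $G_\ell$. This begins an *epoch* of level $\ell$, which lasts until the next switch or restart of that level. We write $\sigma$ for the time of the last restart of level $\ell-1$ before the epoch.

*Timeout.* If some level $\ell<m$ was last restarted exactly $B^\ell$ steps ago, take the highest such $\ell$ and restart levels $0,\dots,\ell$ in $I_0$.

After these updates $I_0$ contains no held item. Because of timeouts, an epoch of level $\ell$ begins at most $B^{\ell-1}$ steps after its time $\sigma$.

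An item is *live* when it arrives, and afterwards for as long as it is held or serves as an endpoint or pivot. Just after a level is restarted, its interval contains no live item. Two items are *linked* if they are ever live together. The behavior of the rule and all the bookkeeping are determined by the orders of linked pairs.

**Second step: undetectable moves.** Suppose that level $\ell$ has a pivot $z$. Let $\psi:(0,1)\to(0,1)$ be strictly increasing and piecewise smooth, with $\psi(a)\le a$. Let $h$ be the increasing bijection of $I_\ell$ that is affine on each side of $z$ and changes $a_\ell$ into $\psi(a_\ell)$. The *$\psi$-move* applies $h$ to the set $M$ of items of $I_\ell$ that

- arrived during the current epoch, or
- arrived after $\sigma$ and are not in $G_\ell$.

Every item of $I_\ell$ that has been live during the epoch belongs to $M$. Indeed, if it arrived earlier, it was one of the held items in the old $I_{\ell-1}$ at the switch. It therefore arrived after $\sigma$, and it is not in $G_\ell$ by the choice of $z$.

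We claim that the move preserves the order of every linked pair. By symmetry, assume that the outer part is the upper one, so that $h(x)\ge x$. Only a linked pair with $x\in M$ and $y\in I_\ell\setminus M$ needs checking.

By the previous paragraph, $y$ has not been live during the epoch. So $x$ arrived before the epoch. Since $x\in M$, it arrived after $\sigma$ and $x\ge z$. If $y$ also arrived after $\sigma$, then $y\in G_\ell$, so $y<z$. Otherwise $y$ was still live after the restart at time $\sigma$. It then lies outside the interval given to level $\ell-1$ at that time. That interval contains $z$ and the whole outer part, so again $y<z$. In both cases $y<x\le h(x)$, which proves the claim.

Thus a move changes neither the history of the rule nor the bookkeeping. It is also injective as a map on streams. The image determines the bookkeeping, the original pivot through $\psi^{-1}$, and the set $M$, which has the same description before and after the move.

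The Jacobian matrix of the move is triangular. With $a=a_\ell$, its determinant is the product of

$$\psi'(a)\ \text{for the pivot},\qquad\frac{\psi(a)}a\ \text{for each outer item of }M,\qquad\frac{1-\psi(a)}{1-a}\ \text{for each inner item of }M.\tag{4}$$

The *cost* of the move is minus the logarithm of this product. Since all live items of $I_\ell$ are moved, the move acts affinely on the intervals and pivots of the lower levels. In particular, it leaves $a_j$ unchanged for $j\ne\ell$.

**Third step: the injection.** We use two kinds of moves. A *squeeze* has $\psi(a)=k^{-9}a$. A *drift* maps $a=\sin^2\varphi$, with $\varphi\in(0,\pi/2)$, to $\sin^2\varphi'$, where

$$\varphi'=\max\big\{\varphi-d\,(\varphi+m^{-1/2}),\ \varphi/2\big\}.\tag{5}$$

Append independent uniform items $\xi_1,\dots,\xi_k$ one at a time. An item is *counted* by an epoch of level $\ell$ if it arrives in $I_\ell$ during that epoch. Make the following moves, in order of level when there are several.

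- When the count of an epoch of level $\ell$ reaches $2^j\lceil B^{\ell-1/2}\rceil$ for some $j\ge0$, drift that level. Do this before the switch and timeout updates.
- Just before a timeout, squeeze every level that has a pivot and is about to be restarted.
- At the very end, squeeze every level that has a pivot.

The map $\Psi$ from $(\xi_1,\dots,\xi_k)$ to the final stream is a composition of injections. To see that the final stream is bad, define

$$\Lambda=\log\frac1{|I_m|}+\sum_{\ell=1}^m\log\frac{|G_\ell|}{|I_{\ell-1}|},\qquad\text{so that}\qquad|I_0|=e^{-\Lambda}\prod_{\ell=1}^m(1-a_\ell).$$

Moves leave $\Lambda$ unchanged. A switch at level $\ell$ does not increase it. In the first case of the switch, for instance, $|I_\ell|$ is divided by $(\beta-\alpha)/(\beta'-\alpha)\le|G_\ell|/|I_{\ell-1}|$, while the terms $1,\dots,\ell$ of the sum become zero.

A timeout keeps $I_0$ and removes only squeezed pivots, so it multiplies $e^{-\Lambda}$ by at least $(1-k^{-9})^m$. At the end, therefore,

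$$|I_0|\ge(1-k^{-9})^{m(k+1)}>1-k^{-6}.$$

So $I_0$ contains $[k^{-6},1-k^{-6}]$, and it contains no held item.

**Fourth step: the Jacobian.** Given the past, an item counted at level $\ell$ is outer with probability equal to the current $a_\ell$. Let $\mathcal E$ be the following event: at every level, among any $N$ consecutive counted items, the number of outer ones is within $2\sqrt{N\log k}$ of the sum of these probabilities. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\mathcal E)\ge1/2$.

Lemma 2 in the Appendix bounds the costs on $\mathcal E$. If an epoch of level $\ell$ counts $N$ items, of which $N^{\rm out}$ are outer, its drifts cost at most

$$Cd^2\big(N^{\rm out}+N/m\big)+CNB^{-1/4}\log^3k,\tag{6}$$

and a squeeze of this epoch costs at most $CB^{\ell-1/4}\log k$.

Over all epochs, the numbers $N$ sum to at most $mk$. The numbers $N^{\rm out}$ sum to at most $k$, because an item that is outer at one level is outside all lower intervals. Level $\ell$ is squeezed at most $1+\sum_{j\ge\ell}k/B^j\le5k/B^\ell$ times. Hence the total cost on $\mathcal E$ is at most

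$$Cd^2k+CmkB^{-1/4}\log^3k\le Ck\Big(\frac{m\log2m}{\log k}\Big)^2 .$$

By the change of variables formula, the volume of $\Psi(\mathcal E)$ is $\mathbb E\,[e^{-\text{total cost}}\mathbf 1_{\mathcal E}]$. This proves the theorem. $\square$

The next result shows that no choice of the number of blocks avoids this loss.

**Theorem 4.** *There is $c_1>0$ such that the following holds whenever $m\log2m\le c_1\log L$. Let*

$$k^*=c_1L\Big(\frac{\log L}{m\log2m}\Big)^2 .$$

*For all $\varepsilon\in(0,1]$ and $v>0$, and every selection-of-means estimator with memory $m$, there is a distribution with $\mathbb E|X-\mu|^{1+\varepsilon}\le v$ under which, with probability greater than $\delta$,*

$$|\hat\mu-\mu|\ge\tfrac12\,v^{\frac1{1+\varepsilon}}\Big(\frac{k^*}n\Big)^{\frac\varepsilon{1+\varepsilon}}.$$

**Proof.** Let the estimator use $k$ blocks of size $N=\lfloor n/k\rfloor$. If $c_1$ is small, then $L$ is large.

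Suppose first that $k\ge k^*$. Let $X$ equal $h=(vN)^{1/(1+\varepsilon)}$ with probability $1/(2N)$, and $0$ otherwise. The moment bound holds, and $\mu=h/(2N)$. Every block mean is an integer multiple of $h/N$. The error is thus always at least $h/(2N)$, which gives the claim.

Suppose now that $k<k^*$. With probability greater than $\delta$, the selected $U_j$ lies outside $[L^{-3},1-L^{-3}]$. For $k\le\sqrt L$, this is because all the $U_j$ do so with probability $(2L^{-3})^k>\delta$. For $k>\sqrt L$, it follows from Theorem 3, whose exponent is then at most $4Cc_1L<L$.

Let $q=4L^{-3}$ and $h=(vN/q)^{1/(1+\varepsilon)}$. Let $X$ equal each of $\pm h$ with probability $q/(2N)$, and $0$ otherwise. A block mean equals each of $\pm h/N$ with probability at least $q(1-q)/2\ge L^{-3}$. On the event above, the error is therefore at least

$$\frac hN\ge v^{\frac1{1+\varepsilon}}\,n^{-\frac\varepsilon{1+\varepsilon}}\,(L^3/4)^{\frac1{1+\varepsilon}}.$$

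Since $1\le k^*\le L^3/4$, this concludes the proof. $\square$

For constant $m$, Theorem 4 matches Theorem 1. Moreover, if (1) holds for even one value of $\varepsilon$, then $m\log2m$ must be at least a multiple of $\log L$, where the multiple depends on $\varepsilon$ and on the constant in (1). So $m=\Omega(\log L/\log\log L)$, which matches Theorem 2.

## 3 Discussion and conclusions

We have determined how many block means must be kept by a rule that only compares them, and the exact order of the loss when this number is constant. The question of Bubeck et al. (2013) on constant space thus has a negative answer for such rules, although a single stored block mean comes within a factor $\log\log(1/\delta)$ of (1) when the variance is finite. We made no attempt to optimize constants, and those in Theorem 2 are far from practical.

The lower bounds allow unlimited computation and unlimited memory for the outcomes of comparisons. They do not cover estimators that perform arithmetic on the block means. For items from a finite universe, for example, Gupta, Singhal and Wu (2024) find an approximate median in a constant number of machine words. Nor do our bounds count bits, a resource studied for Gaussian means by Wu, Wang and Deng (2026).

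We have not determined the optimal exponent when $m$ grows but remains $o(\log k/\log\log k)$. Up to constants, it lies between $k/\log^2k$ and $k(m\log m)^2/\log^2k$.

## Appendix: The cost of an epoch

We use the notation of the proof of Theorem 3.

**Lemma 2.** *On $\mathcal E$, the drifts of an epoch of level $\ell$ cost at most (6) in total, and a squeeze of the epoch costs at most $CB^{\ell-1/4}\log k$.*

**Proof.** Let $p_i=\sin^2\varphi_i$ be the value of $a_\ell$ after $i$ drifts of the epoch. Let $N_i$ be the number of items counted while this value is in force, and let $O_i$ be the number of outer ones among them. Put $u_i=\varphi_i+m^{-1/2}$. From (5),

$$0\le\varphi_i-\varphi_{i+1}\le d\,u_i,\qquad u_i^2\le\tfrac54\,u_{i+1}^2 .$$

In (5) we have $\varphi/2\le\varphi'\le\varphi$, and the derivative of $\varphi'$ with respect to $\varphi$ is at least $1/2$. By concavity of the sine on $[0,\pi]$, a drift therefore has $\psi(a)/a\ge1/4$ and $\psi'(a)\ge1/4$.

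**Drifts.** Suppose that there are $J\ge1$ drifts. Then $N\ge B^{\ell-1/2}$ and $J\le C\log k$. At most $B^{\ell-1}$ items of $M$, including the pivot, precede the epoch. Their total cost is at most $JB^{\ell-1}\log4$, which is covered by the last term of (6).

The factors (4) telescope. The items counted in period $i<J$ thus have total cost

$$N_i\,\mathrm{kl}(p_i,p_J)+(O_i-p_iN_i)\log\frac{p_i(1-p_J)}{p_J(1-p_i)},\tag{7}$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. The logarithm lies between $0$ and $J\log4+\log\frac1{1-p_i}$, and

$$O_i-p_iN_i\le\min\big\{2\sqrt{N\log k},\ (1-p_i)k\big\}.$$

Use the first bound if $1-p_i\ge1/k$, and the second otherwise. The last term of (7) is then at most $C\sqrt N\log^{3/2}k$. Since $\sqrt N\le NB^{-1/4}$, its sum over $i$ is again covered by the last term of (6).

For the main term, the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ bounds the divergence in terms of the squared Hellinger distance. That distance is $2-2\cos(\varphi_i-\varphi_J)\le(\varphi_i-\varphi_J)^2$, and the likelihood ratio is at most $4^{J-i}$. Therefore

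$$\mathrm{kl}(p_i,p_J)\le C(J-i)^3d^2u_i^2\le C(J-i)^3(5/4)^{J-i}d^2u_{J-1}^2 .$$

Since $N_i\le4\cdot2^{i-J}N_{J-1}$ and $u_{J-1}^2\le5p_{J-1}+2/m$, we obtain

$$\sum_{i<J}N_i\,\mathrm{kl}(p_i,p_J)\le Cd^2N_{J-1}\big(p_{J-1}+1/m\big).$$

On $\mathcal E$ we have $p_{J-1}N_{J-1}\le N^{\rm out}+2\sqrt{N\log k}$. This proves (6).

**Squeeze.** Let $J_0=\lfloor\frac14\log_2B\rfloor\ge\frac13\log B$. Once the maximum in (5) is attained by $\varphi/2$, this remains so at all later drifts. It happens within the first $J_0$ drifts, since otherwise

$$u_{J_0}=(1-d)^{J_0}u_0\le3(2m)^{-2}<m^{-1/2},$$

which is impossible. Hence $p_i\le\min\{1,3\cdot4^{J_0-i}\}$.

We also have $N_i\le2^i\lceil B^{\ell-1/2}\rceil$ and $N\le B^\ell$. On $\mathcal E$ it follows that

$$N^{\rm out}\le\sum_ip_iN_i+2\sqrt{B^\ell\log k}\le CB^{\ell-1/4}.$$

By (4), the squeeze costs at most $9(N^{\rm out}+B^{\ell-1})\log k$, as required. $\square$
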